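# On sieves and penalization beyond the entropy cutoff in models with a conditional score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general theory of sieve and penalized estimation proves asymptotic normality through stochastic equicontinuity, which largely confines it to parameter spaces of entropy index below 2. We split the parameter into a component θ, in which the criterion is differentiable, and a nuisance component η. We then condition on a statistic that is sufficient for η at fixed θ. The conditionally centered part of the score is controlled with no entropy or convexity assumption on the sieve or penalty for η. Only the conditional mean remains to be checked.

If this mean is negligible and θ indexes a regular Euclidean submodel, consistency of the estimate and of the fitted scores implies asymptotic normality. No rate is required. For smooth functionals of an infinite-dimensional θ we extend the main theorem of Shen (1997), with a rate requirement determined by the θ-problem alone. In regular conditionally parametric models we prove a dichotomy. Either a conditional centering identity holds and such consistency suffices for every sieve and penalty, or a bias can appear already at the rate $n^{-1/4}$.

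In the Gaussian partially linear model with bounded covariates and a bounded design density on $[0,1]$, the standard maximum likelihood estimate over a Hölder seminorm ball is shown to be efficient for every exponent in $(0,1)$. Here the true function must be interior, and the conditional mean of the covariate must be Hölder of order greater than $1/2$.

*Key words and phrases.* Asymptotic efficiency, change of measure, conditional score, non-Donsker classes, penalization, profile likelihood, sieves.

## 1. Introduction

Suppose that $W_1,\dots,W_n$ is a random sample from a law $P_0$ governed by a parameter $(\theta_0,\eta_0)$. Either component may be infinite-dimensional. We wish to estimate a real functional $f(\theta_0)$, or $\theta_0$ itself when it is Euclidean. The most direct procedure maximizes a likelihood or another criterion over both components, possibly on a sieve or with a penalty, and substitutes the maximizer into $f$.

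Shen (1997, Theorems 1 and 2) proved that this procedure is asymptotically normal under stochastic equicontinuity and approximation conditions. He identified a cutoff where the metric entropy at scale $z$ is of order $z^{-2}$. Beyond it, he showed that certain orthogonal sieves remain efficient, and he constructed a class on which the standard and penalized maximum likelihood estimates (MLE's) fail. Birgé and Massart (1993) had found a parallel failure for convergence rates. For rates, Han (2021) showed that additional structure can prevent it.

Later general theories, including Chen and Shen (1998), Murphy and van der Vaart (2000) and Chen, Liao and Sun (2014), retain an equicontinuity or Donsker condition involving the whole parameter. Most methods that avoid such a condition change the estimate. They use sample splitting [Bickel (1982), Chernozhukov et al. (2018), van der Laan et al. (2025)] or higher-order corrections [Liu et al. (2017), Lin et al. (2024), Chang and Kuchibhotla (2026)]. Chen, Syrgkanis and Austern (2022) replace splitting by leave-one-out stability. For the unmodified estimate, large nuisance spaces have mainly been treated through explicit formulas, as for linear series in the partially linear model [Donald and Newey (1994), Cattaneo, Jansson and Newey (2018)].

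We ask when the size of the nuisance space is irrelevant to the unmodified estimate, and obtain four results.

1. Theorem 1 extends Theorem 1 of Shen (1997) by adjoining a nuisance parameter whose entropy does not enter the conditions. It requires a negligible conditional mean of the score, and a rate for the fitted score that depends only on the θ-problem.
2. For Euclidean θ, Theorem 2 removes the rate as well. The sieve and the penalty may be nonconvex, and the fitted nuisance parameter may be a discontinuous function of θ and of the data.
3. Theorem 3 characterizes the regular conditionally parametric models in which consistency is enough for all sieves and penalties. In every other such model, the conclusion fails for a sieve of radius $O(n^{-1/4})$.
4. In the partially linear model with a Hölder nuisance function, Shen (1997) expected efficiency of the standard and penalized MLE's only for exponents $\alpha>1/2$. Under the assumptions of Example 3, we prove it for every $\alpha\in(0,1)$, for the full seminorm ball and for the squared seminorm penalty.

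The closest earlier idea is the conditional score of Lindsay (1982), as used by van der Vaart (1988). If the nuisance estimate depends only on a statistic that is sufficient at the true θ, one can condition on that statistic. This yields efficient one-step estimates from a preliminary root-$n$ estimate. The joint MLE comes with no such preliminary estimate, and van der Vaart (1996) treated it in mixture models through Donsker conditions.

Our argument writes each increment of the profile criterion as an integral of scores. We bound the score at θ under a law for which θ is true, and pay for the change of measure by a likelihood ratio. Chaining is then needed over θ only. Changing measure between nearby parameters goes back to Le Cam; Lee, Stoltenberg and Mykland (2025) make a different use of contiguity for sieves. Nothing is gained when the sufficient statistic is the entire observation.

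Section 2 defines the estimates, and Section 3 gives examples. Section 4 contains the general theory. Section 5 treats efficiency and the converse, and Section 6 discusses the scope of the results. The examples are verified in Section 7, and the remaining proofs are in Section 8.

## 2. Estimation methods

**2.1. Sieves and penalties.** Let $\Theta\ni\theta_0$ be a convex subset of a linear space with norm $|\cdot|$, and let $\Theta_n\subset\Theta$. Let $\mathcal H_n$ be an arbitrary set, and let $J_n\ge0$ be a penalty on it. For a real criterion $l(\theta,\eta,w)$, define the profile

$$M_n(\theta)=\max_{\eta\in\mathcal H_n}\Big\{\sum_{i=1}^n l(\theta,\eta,W_i)-nJ_n(\eta)\Big\}.\tag{2.1}$$

The estimate is any $\hat\theta_n\in\Theta_n$ satisfying

$$M_n(\hat\theta_n)\ge\sup_{\Theta_n}M_n-o_p(1).\tag{2.2}$$

This covers standard, sieve and penalized estimation. We write $\mathbb P_n$ for the empirical measure, and $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L_2(P_0)$ and $L_2(\mathbb P_n)$. Stochastic orders refer to $P_0$. The constant $C$ may change from line to line.

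**2.2. Conditioning.** The analysis uses three objects, none of which enters the computation of $\hat\theta_n$.

- A *reference criterion* $l_0(\theta,w)$, with $M_n^0(\theta)=\sum_i l_0(\theta,W_i)$. Usually this is $l$ with η fixed at $\eta_0$, or moving along a least favorable curve.
- Laws $P_\theta$ with densities $p_\theta$ and $P_{\theta_0}=P_0$. Put $\Lambda_n(\theta)=\sum_i\log(p_{\theta_0}/p_\theta)(W_i)$.
- Statistics $T_\theta$ such that every difference $l(\theta,\eta,w)-l(\theta,\eta',w)$ depends on $w$ only through $T_\theta(w)$. For a log-likelihood, this is sufficiency for η at fixed θ. The choice $T_\theta(w)=w$ is always available.

The following conventions hold throughout. The maximum in (2.1) is attained at a point $\hat\eta_\theta$, selected as a measurable function of θ and $T_\theta(W_1),\dots,T_\theta(W_n)$. The functions $l$ and $l_0$ are differentiable along segments in Θ. Almost surely, the maps
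$$\theta\mapsto\sum_i l(\theta,\hat\eta_{\theta'},W_i)-M_n^0(\theta),\qquad\theta'\in\Theta,$$
have a common Lipschitz constant, which may be random and arbitrarily large. Sample spaces are standard Borel. We assume measurability of suprema, and joint measurability in θ and the data.

Let $g_{\theta,\eta}[h]$ be the derivative of $l-l_0$ with respect to θ in the direction $h$. Decompose it as

$$g_{\theta,\eta}[h]=b_{\theta,\eta}[h]+d_{\theta,\eta}[h],\qquad b_{\theta,\eta}[h]=E_\theta(g_{\theta,\eta}[h]\mid T_\theta),$$

and put $\sigma^2_{\theta,\eta}[h]=E_\theta(d_{\theta,\eta}[h]^2\mid T_\theta)$. These conditional moments are assumed finite and are computed from a regular conditional distribution. They may be redefined on a $P_\theta$-null set that does not depend on η. Finally, let

$$B_n(\theta)=\sup_{|h|\le1}\big|n^{1/2}\mathbb P_n b_{\theta,\hat\eta_\theta}[h]\big|,\qquad
V_n(\theta)=\sup_{|h|\le1}\mathbb P_n\big(d_{\theta,\hat\eta_\theta}[h]^2+\sigma^2_{\theta,\hat\eta_\theta}[h]\big).$$

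Thus $V_n$ measures the mean squared error of the fitted score after conditional centering.

## 3. Examples and their conclusions

**EXAMPLE 1 (Nonparametric regression with unknown variance).** Let $Y=\theta_0(U)+e$. Here $U\in[0,1]$ is a coordinate of a covariate $X$, and its density is bounded away from zero. Given $X$, the error is $N(0,1/\eta_0(X))$.

Let $\Theta_n=\Theta$ be a closed ball of the Hölder space $C^p[0,1]$, with $p>1$. Let $\mathcal H_n=\mathcal H\ni\eta_0$ be a class of functions with values in a fixed compact subset of $(0,\infty)$. Assume that $\mathcal H$ is compact in the supremum norm, with entropy at most $Cz^{-\gamma}$. There is no penalty.

For an integer $r\ge1$, consider $f(\theta)=E\,\theta(U)^r$, with the law of $U$ treated as known. Put $v^*=r\theta_0^{r-1}/E\{\eta_0(X)\mid U\}$, and assume that $\theta_0\pm cv^*\in\Theta$ for some $c>0$.

**PROPOSITION 1.** *If $2<\gamma<2p$, the joint MLE satisfies*
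$$n^{1/2}\{f(\hat\theta_n)-f(\theta_0)\}=n^{1/2}\mathbb P_n(\eta_0v^*e)+o_p(1).$$

The admissible entropy index of the joint parameter space therefore extends to $2p$ in place of 2.

**EXAMPLE 2 (Partially linear model with a nonconvex sieve).** Let

$$Y=\theta_0^TZ+\eta_0(X)+e,\tag{3.1}$$

where $\theta_0$ is interior to a compact convex set $\Theta=\Theta_n\subset\mathbb R^k$ and $Z$ is bounded. Put $m(X)=E(Z\mid X)$ and $\xi=Z-m(X)$, and assume that $I=E\xi\xi^T$ is nonsingular. The error is independent of $(X,Z)$, with mean zero and finite variance $\sigma^2$. It has a positive density $q$ such that $(\log q)'$ is Lipschitz. The criterion is $-\{Y-\theta^TZ-\eta(X)\}^2/2$, which gives the MLE when $q$ is normal. The desired conclusion is

$$n^{1/2}(\hat\theta_n-\theta_0)=I^{-1}n^{1/2}\mathbb P_n(\xi e)+o_p(1)\ \to_d\ N(0,\sigma^2I^{-1}).\tag{3.2}$$

Take $J_n=0$ and $\mathcal H_n=\mathcal G_n+\mathcal M_n$. The classes $\mathcal G_n$ are uniformly bounded and satisfy
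$$\inf_{g\in\mathcal G_n}\|g-\eta_0\|\to0,\qquad E\sup_{g\in\mathcal G_n}|\mathbb P_n\epsilon g|\to0,$$
where the $\epsilon_i$ are independent random signs. The linear space $\mathcal M_n$ has dimension $o(n)$ and approximates each component of $m$ within $O(n^{-1/2})$ in $\|\cdot\|$. If $Z$ is independent of $X$, the constants suffice.

**PROPOSITION 2.** *Under these assumptions, (3.2) holds.*

Both limits involving $\mathcal G_n$ may be arbitrarily slow. The classes may consist, for instance, of trees or networks.

**EXAMPLE 3 (Hölder nuisance functions of any exponent).** Retain model (3.1), its criterion and its distributional assumptions. Let $X$ have a bounded density on $[0,1]$. For $0<\alpha<1$, write
$$[\eta]_\alpha=\sup_{x\ne y}\frac{|\eta(x)-\eta(y)|}{|x-y|^\alpha}.$$
Assume that $[\eta_0]_\alpha<\infty$ and that $m$ is Hölder of some order $\beta\in(1/2,1]$.

**PROPOSITION 3.**

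(a) *If $\mathcal H_n=\{\eta:[\eta]_\alpha\le L\}$, $J_n=0$ and $[\eta_0]_\alpha<L$, then (3.2) holds.*

(b) *If $\mathcal H_n=\{\eta:[\eta]_\alpha<\infty\}$ and $J_n(\eta)=\lambda_n[\eta]_\alpha^2$, where $n^{2\alpha}\lambda_n\to\infty$ and $n^\alpha\lambda_n\to0$, then (3.2) holds.*

(c) *Let $\alpha<1/2$, $k=1$ and $m\equiv1$, and let $X$ be uniform. Take $J_n=0$ and $\mathcal H_n=\{\eta:|\int\eta|+[\eta]_\alpha\le L\}$. If $\int\eta_0>0$ and $\int\eta_0+[\eta_0]_\alpha<L$, then $n^{1/2}(\hat\theta_n-\theta_0)\to+\infty$ in probability.*

The class in (c) is a convex subset of the class in (a). Efficiency is thus lost by making the parameter space smaller. Part (a) is compatible with Example 3 of Shen (1997), whose negative conclusion is proved for a specially constructed class of Hölder functions.

**EXAMPLE 4 (Unknown symmetric error density).** Let $Y=\theta_0^TZ+e$, with Θ as in Example 2. The covariate $X$ has full support in a compact metric space, $Z$ is a continuous function of $X$, and $EZZ^T$ is nonsingular. Given $X=x$, the error has density $\exp\eta_0(\cdot,x)$, and $Ee^2<\infty$.

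Let $\mathcal H\ni\eta_0$ be a set of continuous functions $\eta(y,x)$ that is compact under locally uniform convergence. Each member is an even log-density in $y$. Its derivative $\eta'$ in $y$ is Lipschitz in $y$, with a constant common to all η and $x$.

**PROPOSITION 4.** *The MLE over $\Theta\times\mathcal H$ satisfies $n^{1/2}(\hat\theta_n-\theta_0)\to_dN(0,I^{-1})$, where $I=E\{ZZ^T\eta_0'(e,X)^2\}$ is the information when $\eta_0$ is known.*

No modulus of continuity in $x$ is prescribed, so the entropy of $\mathcal H$ may grow arbitrarily fast.

## 4. General theory

**4.1. Increments of the profile.** Put $F_n=M_n-M_n^0$. Let $H(z,N)$ be the logarithm of the least number of $|\cdot|$-balls of radius $z$, centered in $N$, that cover $N$. The theory rests on the following inequality, in which the entropy of $\mathcal H_n$ does not appear.

**LEMMA 1 (Equicontinuity of the profile).** *Let $N\subset\Theta$ be nonrandom and convex. For $v,\rho>0$, $b\ge0$ and $\kappa\ge1$, let*
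$$\mathcal E=\Big\{\sup_NV_n\le v^2,\ \sup_NB_n\le b,\ \sup_N\Lambda_n\le\kappa\Big\}.$$
*On $\mathcal E$, outside an event of $P_0$-probability at most $4e^{-\kappa}$,*

$$\sup_{\substack{\theta,\theta'\in N\\|\theta-\theta'|\le\rho}}|F_n(\theta)-F_n(\theta')|\le Cn^{1/2}\Big\{b\rho+v\int_0^\rho\sqrt{\kappa+H(z,N)}\,dz\Big\},\tag{4.1}$$

*where $C$ is a numerical constant.*

**4.2. Smooth functionals.** We impose three conditions.

**CONDITION A (Reference problem).** There are positive $\varepsilon_n=o(n^{-1/2})$, a function φ with $E_0\varphi=0$ and $E_0\varphi^2<\infty$, and random points $\theta_n^\pm\in\Theta_n$ such that

$$M_n^0(\theta_n^\pm)-M_n^0(\hat\theta_n)\ge\pm n\varepsilon_n\{\mathbb P_n\varphi-f(\hat\theta_n)+f(\theta_0)\}-o_p(n^{1/2}\varepsilon_n).\tag{4.2}$$

The optimization error in (2.2) is $o_p(n^{1/2}\varepsilon_n)$.

**CONDITION B (Fitted score).** There are nonrandom convex sets $N_n\subset\Theta$ such that, with probability tending to one, $\hat\theta_n,\theta_n^\pm\in N_n$ and $|\theta_n^\pm-\hat\theta_n|\le C\varepsilon_n$. For some $v_n>0$ and $\kappa_n\ge1$,

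$$\sup_{N_n}V_n=O_p(v_n^2),\qquad\sup_{N_n}\Lambda_n\le O_p(\kappa_n),\qquad v_n\int_0^{\varepsilon_n}\sqrt{\kappa_n+H(z,N_n)}\,dz=o(\varepsilon_n).$$

**CONDITION C (Conditional mean).** $\sup_{N_n}B_n=o_p(1)$.

**THEOREM 1 (Normality of functionals).** *Under Conditions A–C,*
$$n^{1/2}\{f(\hat\theta_n)-f(\theta_0)\}=n^{1/2}\mathbb P_n\varphi+o_p(1)\ \to_d\ N(0,E_0\varphi^2).$$

**REMARK 1.** The hypotheses of Theorem 1 of Shen (1997), including its rate $o_p(\delta_n)$ for $\hat\theta_n$, give (4.2) when imposed on $l_0$ alone. To see this, use the norm, inner product and representer $v^*$ of that paper. Let $\theta_n^\pm$ be its projected local alternatives, let φ be the centered score in the direction $v^*$, and put $h=\hat\theta_n-\theta_0$. Its Conditions A–D show that the left side of (4.2), divided by $n$, equals

$$\pm\varepsilon_n\mathbb P_n\varphi-\tfrac12\big\{\|(1-\varepsilon_n)h\pm\varepsilon_nv^*\|^2-\|h\|^2\big\}+O_p(\varepsilon_n^2).$$

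The expression in braces is at most $\pm2\varepsilon_n\langle h,v^*\rangle+O_p(\varepsilon_n^2)$. The smoothness assumption gives $\langle h,v^*\rangle=f(\hat\theta_n)-f(\theta_0)+o_p(n^{-1/2})$, and (4.2) follows. When η is absent, $F_n$ is constant and Conditions B and C are not needed, so that theorem is recovered.

**4.3. Euclidean parameters.** Now let $\Theta_n=\Theta\subset\mathbb R^k$, with $k$ fixed and $\theta_0$ interior. Let $N_n$ be a ball about $\theta_0$ of radius $r_n$, where $r_n\to0$ and $n^{1/2}r_n\to\infty$. Write $t=n^{1/2}(\theta-\theta_0)$. Stochastic orders involving $t$ are uniform over $\theta\in N_n$.

**CONDITION A′ (Reference problem).** For a positive definite matrix $I$ and vectors $S_n\to_dN(0,\Sigma)$,
$$M_n^0(\theta)-M_n^0(\theta_0)=t^TS_n-\tfrac12t^TIt+o_p(1+|t|^2),\qquad\Lambda_n(\theta)\le O_p(1+|t|^2).$$

**CONDITION B′ (Consistency).** $P_0(\hat\theta_n\in N_n)\to1$ and $\sup_{N_n}V_n=o_p(1)$.

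**CONDITION C′ (Conditional mean).** $B_n(\theta)=o_p(1+|t|)$.

**THEOREM 2 (Normality without rates).** *Under Conditions A′–C′,*

$$M_n(\theta)-M_n(\theta_0)=t^TS_n-\tfrac12t^TIt+o_p(1+|t|^2),\tag{4.3}$$

*and $n^{1/2}(\hat\theta_n-\theta_0)=I^{-1}S_n+o_p(1)\to_dN(0,I^{-1}\Sigma I^{-1})$.*

**REMARK 2.** Condition A′ concerns only $k$-dimensional families. The radius $r_n$ may decrease arbitrarily slowly. Conditions C and C′ hold automatically when $b_{\theta,\eta}\equiv0$, as in Examples 1 and 4. In Examples 2 and 3, $b_{\theta,\eta}$ is a score for η, and Condition C′ says that the fit nearly solves the corresponding score equation.

## 5. Efficiency

**5.1. Attainment of the bound.** An estimate that is asymptotically linear in the efficient influence function is regular and efficient [van der Vaart (1998), Lemma 25.23]. This applies to Propositions 1 and 4. For normal errors it also applies to Proposition 2 and to parts (a) and (b) of Proposition 3. Substituting $\hat\theta_n$ into (4.3) gives a further consequence.

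**COROLLARY 1.** *Under the conditions of Theorem 2 with $\Sigma=I$, $2\{M_n(\hat\theta_n)-M_n(\theta_0)\}\to_d\chi_k^2$.*

**5.2. Necessity of conditional centering.** We consider conditionally parametric models, in the sense of Severini and Wong (1992). Let $q_a(\theta,y)$ be positive densities, where θ ranges over a compact convex set $\Theta\subset\mathbb R^k$ and $a$ over a Euclidean set $\mathcal A$. Put $\ell_a=\log q_a$, and use dots for derivatives in θ. The statistic
$$T_\theta(y)=\big(\ell_a(\theta,y)-\ell_{a'}(\theta,y)\big)_{a,a'\in\mathcal A}$$
is sufficient for $a$, so $E_\theta(\cdot\mid T_\theta)$ does not depend on $a$. We call the family *regular* if the following hold.

- For each $a$, θ is identifiable and $\ell_a$ is twice continuously differentiable in θ. Both $\ell_a$ and $\dot\ell_a$ are continuous in $a$.
- Under $(\theta,a)$, the score $\dot\ell_a$ has mean zero and positive definite covariance $-E\ddot\ell_a$.
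- There is a function $K(y)$ with $\sup_{\theta,a}E_{\theta,a}K<\infty$ that bounds $|\dot\ell_a|^2$, $|\ddot\ell_a|$ and $E_\theta(|\dot\ell_a|^2\mid T_\theta)$ for all θ and $a$.

Let $X$ be uniform on $[0,1]$, and let $Y$ have conditional density $q_{\eta(X)}(\theta,\cdot)$. Use the log-likelihood $l$, the reference criterion $l_0=l(\cdot,\eta_0,\cdot)$, the laws $P_\theta=P_{\theta,\eta_0}$ and the statistic $(X,T_\theta(Y))$. Let $I$ be the information for θ when $\eta_0$ is known.

**THEOREM 3 (Dichotomy).** *For a regular family, the following are equivalent.*

(i) *For all interior θ and all $a,a'\in\mathcal A$,*
$$E_\theta(\dot\ell_a-\dot\ell_{a'}\mid T_\theta)=0\quad\text{a.s.}\tag{5.1}$$

(ii) *For all interior $\theta_0$, all measurable $\eta_0$, and all sieves and penalties satisfying Condition B′, we have $n^{1/2}(\hat\theta_n-\theta_0)\to_dN(0,I^{-1})$.*

*If (5.1) fails at an interior point $\theta_0$, there are a constant $\eta_0$, finite sieves and penalties with the following properties. Every member of $\mathcal H_n$ equals $\eta_0$ outside $[0,n^{-1/2})$ and is within $O(n^{-1/4})$ of $\eta_0$ in $L_2$. Condition B′ holds. The limit of $n^{1/2}(\hat\theta_n-\theta_0)$ is $N(I^{-1}\mu,I^{-1})$ with $\mu\ne0$.*

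**REMARK 3.** Identity (5.1) holds for the center of any symmetric location family. It fails for a nonzero slope in logistic regression with a nondegenerate scalar covariate and a nuisance intercept, because $T_\theta$ then determines the observation. The identity depends on the parametrization, as does the product form of the sieve. Theorem 3 applies in particular to orthogonal parametrizations, where the sieve contains a least favorable curve through each of its points.

## 6. Discussion

The usual equicontinuity condition bounds two different quantities at once. The first is the conditionally centered score, which Lemma 1 controls whatever the size of the nuisance space. The second is its conditional mean. This can be large because of the model, as in Theorem 3, or because a constraint obstructs the least favorable direction, as in Proposition 3(c).

The results have three limitations. First, the size of $\mathcal H_n$ can still affect consistency and, in Theorem 1, the rate $v_n$. Second, we do not know whether the rate in Condition B is necessary when θ is infinite-dimensional. Third, the criterion must be differentiable in θ, and the proof of Proposition 3 uses the order of the real line.

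## 7. Applications

**EXAMPLE 1 (continued).** Here $l=\frac12\log\eta(X)-\frac12\eta(X)\{Y-\theta(U)\}^2$. Let $|\cdot|$ be the supremum norm. Take $l_0=l(\cdot,\eta_0,\cdot)$, $P_\theta=P_{\theta,\eta_0}$ and $T_\theta=(X,|Y-\theta(U)|)$. The function $g_{\theta,\eta}[h]=(\eta-\eta_0)(Y-\theta)h$ is conditionally symmetric. Hence
$$B_n=0,\qquad V_n(\theta)\le2\mathbb P_n\{(\hat\eta_\theta-\eta_0)^2(Y-\theta)^2\}.$$

*A first rate.* Both $l$ and $(\eta-\eta_0)^2(Y-\theta)^2$ are bounded by $C(1+e^2)$, and are Lipschitz in $(\theta,\eta)$ for the supremum norm with that constant. The entropy of Θ is at most $Cz^{-1/p}$. Dudley's entropy bound, truncated at $z=n^{-1/\gamma}$, shows that the empirical means of these functions are uniformly within $O_p(n^{-1/\gamma})$ of their expectations. Moreover,
$$E_0\{l(\theta_0,\eta_0,W)-l(\theta,\eta,W)\}\asymp\|\theta-\theta_0\|^2+\|\eta-\eta_0\|^2.$$
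It follows that $\|\hat\theta_n-\theta_0\|^2=O_p(n^{-1/\gamma})$. Comparing $\hat\eta_\theta$ with $\eta_0$ also gives $V_n(\theta)\le C\|\theta-\theta_0\|^2+O_p(n^{-1/\gamma})$, uniformly in θ.

Choose $a$ with $1/(4p)<a<1/(2\gamma)$, and put
$$v_n=n^{-a},\qquad\delta_n=n^{-1/2+1/(4p)},\qquad N(\delta)=\{\theta\in\Theta:\|\theta-\theta_0\|\le\delta\}.$$
Then $\hat\theta_n\in N(v_n)$ with probability tending to one, and $\sup_{N(v_n)}V_n=O_p(v_n^2)$.

*Improving the rate.* Let $\delta_n\le\delta\le v_n$, and write $h=\theta-\theta_0$. Lemma 3.4.3 of van der Vaart and Wellner (1996) bounds the expected supremum of the empirical process by $CJ\{1+J/(\delta^2n^{1/2})\}$ for a class of Bernstein norm $O(\delta)$ and bracketing integral $J$ in that norm. Apply it to $\eta_0eh$, $\eta_0h^2$ and $\eta_0v^*h$, with $J=C\delta^{1-1/(2p)}$. Their centered empirical means are, uniformly on $N(\delta)$,

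$$O_p(n^{-1/2}\delta^{1-1/(2p)})=O_p(\delta^2n^{-1/(8p^2)}).\tag{7.1}$$

In particular, $\sup_{N(\delta)}\Lambda_n=O_p(n\delta^2)$.

On a Hölder ball, $|h|\le C\|h\|^{2p/(2p+1)}$ [Chen and Shen (1998), Lemma 2]. So $N(\delta)$ has diameter at most $\rho=C\delta^{2p/(2p+1)}$. Since $\rho^{-1/p}\le Cn\delta^2$, Lemma 1 shows that the oscillation of $F_n$ on $N(\delta)$ is $O_p(nv_n\rho\delta)$.

Suppose that $\hat\theta_n\in N(\delta)$ with probability tending to one. Then $M_n(\hat\theta_n)\ge M_n(\theta_0)$ gives
$$\|\hat\theta_n-\theta_0\|^2=\delta^2\,O_p\big(n^{-1/(8p^2)}+n^{-a+1/(4p+2)}\big).$$
Both exponents are negative and do not depend on δ. Starting from $\delta=v_n$, finitely many repetitions yield $\|\hat\theta_n-\theta_0\|=o_p(\delta_n)$.

*The conditions.* Take $N_n=N(\delta_n)$, $\kappa_n=n^{1/(2p)}$, $\varepsilon_n=n^{-1/2}/\log n$ and
$$\theta_n^\pm=\hat\theta_n+(\varepsilon_n/c)(\theta_0\pm cv^*-\hat\theta_n).$$
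Condition B holds because $v_n(n^{1/(4p)}+\varepsilon_n^{-1/(2p)})\to0$. With $h=\hat\theta_n-\theta_0$, the left side of (4.2) is
$$n\varepsilon_n\mathbb P_n\{\eta_0(e-h)(\pm v^*-h/c)\}-O(n\varepsilon_n^2).$$
Now $\delta_n^2=o(n^{-1/2})$ and $\int\eta_0v^*h\,dP_0=f(\hat\theta_n)-f(\theta_0)+O_p(\delta_n^2)$. Thus (7.1) gives Condition A with $\varphi=\eta_0v^*e$, and Theorem 1 proves Proposition 1. □

**EXAMPLES 2 AND 3 (common calculations).** Put $u=\theta-\theta_0$. Take
$$l_0=-(e-u^T\xi)^2/2,\qquad P_\theta=P_{\theta,\eta_0},\qquad T_\theta=(X,Y-\theta^TZ).$$
The gradient of $l-l_0$ is
$$m(X)\{Y-\theta^TZ-\eta(X)\}-\xi\,(\eta-\eta_0+u^Tm)(X).$$
The first term is a function of $T_\theta$, and the second has conditional mean zero under $P_\theta$. Write $\hat h_\theta=\hat\eta_\theta-\eta_0$, and let $R=e-u^TZ-\hat h_\theta(X)$ be the residual. Then

$$B_n(\theta)=n^{1/2}|\mathbb P_nmR|,\qquad V_n(\theta)\le C(\|\hat h_\theta\|_n^2+|u|^2).$$

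The expansion of $M_n^0$ in Condition A′ is immediate, with $S_n=n^{1/2}\mathbb P_n\xi e$. To bound $\Lambda_n$, let $s=(\log q)'$. For all real $x$,

$$1=\int q(y+x)\,dy\ge E\exp\{xs(e)-Cx^2\}.\tag{7.2}$$

Hence $s(e)$ has mean zero and finite variance. Taylor's formula gives $\Lambda_n(\theta)\le|u|\,|\sum_iZ_is(e_i)|+Cn|u|^2$, which completes Condition A′.

We next show that Condition B′ follows from two properties. The first is the existence of $\eta_n\in\mathcal H_n$ with $\|\eta_n-\eta_0\|^2+J_n(\eta_n)\to0$. The second is that, for $\zeta=e$ and for each component ζ of ξ,

$$\sup_{\eta\in\mathcal H_n}\frac{|\mathbb P_n\zeta(\eta-\eta_0)|}{1+\|\eta-\eta_0\|_n^2+J_n(\eta)}=o_p(1).\tag{7.3}$$

Comparing $\hat\eta_\theta$ with $\eta_n$ gives, uniformly on Θ,

$$\tfrac12\|u^TZ+\hat h_\theta\|_n^2+J_n(\hat\eta_\theta)\le\mathbb P_ne\hat h_\theta+C|u|^2+o_p(1).\tag{7.4}$$

By (7.3), $\|\hat h_\theta\|_n^2+J_n(\hat\eta_\theta)=O_p(1)$, and then $\mathbb P_n\zeta\hat h_\theta=o_p(1)$, both uniformly. Returning to (7.4), we obtain

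$$\sup_{\theta\in N_n}\|\hat h_\theta\|_n=o_p(1)\quad\text{for every }r_n\to0.\tag{7.5}$$

At $\theta=\hat\theta_n$ we may compare with $(\theta_0,\eta_n)$ instead, which removes $C|u|^2$ from (7.4). So $\|u^TZ+\hat h_\theta\|_n=o_p(1)$ there. Taking empirical inner products with ξ gives $(\mathbb P_n\xi Z^T)u=o_p(1)$. Since $\mathbb P_n\xi Z^T\to I$, the estimate is consistent. Thus Condition B′ holds if $r_n$ decreases slowly enough.

We shall verify (7.3) with the following fact. If $\mathcal M$ is a nonrandom linear space of functions of $X$, the empirical projection of ζ onto $\mathcal M$ has expected squared norm at most $C\dim\mathcal M/n$. Therefore

$$|\mathbb P_n\zeta\psi|\le O_p\big(\sqrt{\dim\mathcal M/n}\big)\|\psi\|_n\quad\text{uniformly in }\psi\in\mathcal M.\tag{7.6}$$

**EXAMPLE 2 (continued).** By symmetrization and contraction, for every $K>0$,
$$E\sup_{\mathcal G_n}|\mathbb P_n\zeta g|\le2K\,E\sup_{\mathcal G_n}|\mathbb P_n\epsilon g|+CE|\zeta|1\{|\zeta|>K\}.$$
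Together with (7.6) and the boundedness of $\mathcal G_n$, this proves (7.3). Let $m_n$ be the approximation to $m$ from $\mathcal M_n$. The normal equations give $\mathbb P_nm_nR=0$. By (7.5), uniformly on $N_n$,
$$B_n(\theta)\le n^{1/2}|\mathbb P_n(m-m_n)e|+n^{1/2}\|m-m_n\|_n\|u^TZ+\hat h_\theta\|_n=o_p(1).$$
Theorem 2 proves Proposition 2. □

**EXAMPLE 3 (continued).** Replace a function $h$ by its empirical averages on $K_n$ equal cells. By (7.6),
$$|\mathbb P_n\zeta h|\le O_p(\sqrt{K_n/n})\|h\|_n+O_p(1)[h]_\alpha K_n^{-\alpha}.$$
Choose $K_n\to\infty$ with $K_n=o(n)$. In case (b), also require $\lambda_nK_n^{2\alpha}\to\infty$. This proves (7.3). With $\eta_n=\eta_0$, Condition B′ and (7.5) follow in all three cases.

Consider a least squares fit $\hat\eta$ over $\{[\eta]_\alpha\le L\}$, with $L>0$. The design points are almost surely distinct. A Hölder function on a finite set extends with the same seminorm, so the constraints reduce to $\eta(X_i)-\eta(X_j)\le L|X_i-X_j|^\alpha$. The Kuhn–Tucker conditions give weights $\pi_{ij}\ge0$ such that

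$$R_i=\sum_j(\pi_{ij}-\pi_{ji}),\qquad\pi_{ij}>0\ \Longrightarrow\ \hat\eta(X_i)-\hat\eta(X_j)=L|X_i-X_j|^\alpha.\tag{7.7}$$

When $\pi_{ij}>0$, we speak of an *arc* from $X_i$ to $X_j$, of weight $\pi_{ij}$ and length $|X_i-X_j|$.

**LEMMA 2.** *Let Δ be an interval. The arcs that start in Δ and are longer than Δ have total weight at most $2\max_{\Delta'}\sum_{X_i\in\Delta'}R_i$. The maximum is over subintervals $\Delta'$ of Δ, including the empty one. For arcs that end in Δ, the same bound holds with $-R_i$ in place of $R_i$.*

*Part* (a). Choose $\tau>0$ with $[\eta_0]_\alpha\le(1-\tau)L$, and an integer $j_0\ge1$ with $2^{1-j_0\alpha}\le\tau/8$. Say that an arc has level $j\ge0$ if its length lies in $(2^{-j-1},2^{-j}]$. For such an arc from $x$ to $y$, (7.7) gives
$$\hat h_\theta(x)-\hat h_\theta(y)\ge\tau L2^{-j\alpha}/2.$$
Let $\mathcal D_j$ be the partition into dyadic intervals of length $2^{-j-j_0}$. Since $[\hat h_\theta]_\alpha\le2L$, at least one of the following holds:

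$$\begin{aligned}
\hat h_\theta&\ge\tau L2^{-j\alpha}/8&&\text{on the member of }\mathcal D_j\text{ containing }x;\\
\hat h_\theta&\le-\tau L2^{-j\alpha}/8&&\text{on the member of }\mathcal D_j\text{ containing }y.
\end{aligned}\tag{7.8}$$

On an interval of the first kind, $R_i\le e_i+C|u|$. On one of the second kind, $-R_i\le-e_i+C|u|$. By Lemma 2, the total weight $\Pi_j$ of the arcs of level $j$ satisfies
$$\Pi_j\le2\Omega_j+Cn|u|,\qquad\Omega_j=\sum_{\Delta\in\mathcal D_j}\max_{\Delta'\subset\Delta}\Big|\sum_{X_i\in\Delta'}e_i\Big|.$$
The variable $\Omega_j$ does not depend on θ or on the fit. Doob's inequality given the design, followed by the Cauchy–Schwarz inequality, gives $E\Omega_j\le4\sigma(n2^{j+j_0})^{1/2}$.

Fix $j_1$. With probability tending to one, each interval in $\bigcup_{j<j_1}\mathcal D_j$ that contains a design point contains at least a fixed positive fraction of the sample. Then (7.5) and (7.8) exclude all arcs of level below $j_1$, simultaneously for $\theta\in N_n$. On this event, (7.7) gives

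$$\begin{aligned}
B_n(\theta)&=n^{-1/2}\Big|\sum_{i,i'}\pi_{ii'}\{m(X_i)-m(X_{i'})\}\Big|\le Cn^{-1/2}\sum_{j\ge j_1}2^{-j\beta}\Pi_j\\
&\le Cn^{-1/2}\sum_{j\ge j_1}2^{-j\beta}\Omega_j+C2^{-j_1\beta}|t|.
\end{aligned}$$

The first term in the last line has expectation at most $C2^{-j_1(\beta-1/2)}$. Since $j_1$ is arbitrary, Condition C′ holds, and Theorem 2 proves (a). The same argument applies to a radius $L$ that depends on θ and the data, provided that τ is fixed and $L$ is bounded away from zero.

*A test function for parts* (b) *and* (c). Fix $\nu>0$. Put $\phi(X_i)=\operatorname{sgn}(e_i)$ if no other design point is within $\nu/n$ of $X_i$, and $\phi(X_i)=0$ otherwise. Extend $\phi$ so that $\sup|\phi|\le1$ and $[\phi]_\alpha\le2(n/\nu)^\alpha$. Because the design density is bounded, the nonnegative variable $\mathbb P_n|e|-\mathbb P_ne\phi$ has mean at most $C\nu$. By Markov's inequality and (7.5), with probability at least $1-C\nu-o(1)$,

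$$\mathbb P_nR\phi\ge E|e|/2\quad\text{for all }\theta\in N_n.\tag{7.9}$$

*Part* (b). Put $L_\theta=[\hat\eta_\theta]_\alpha$. Optimality in the direction $\phi$ gives $\mathbb P_nR\phi\le2\lambda_nL_\theta[\phi]_\alpha$. Since $n^\alpha\lambda_n\to0$ and ν is arbitrary, (7.9) shows that $\inf_{N_n}L_\theta\to\infty$ in probability. The penalized fit is a least squares fit over the ball of radius $L_\theta$. The proof of (a) therefore applies with $\tau=1/2$.

*Part* (c). Take $\theta=\theta_0$. By (7.5) and the uniform law of large numbers on the compact set $\mathcal H_n$, we have $\int\hat\eta_{\theta_0}>0$ with probability tending to one. Put $G=1+[\phi]_\alpha$. Small positive steps in the direction $\phi-G$ are then feasible, so $\mathbb P_nR\ge G^{-1}\mathbb P_nR\phi$. Since $\alpha<1/2$, (7.9) gives $n^{1/2}\mathbb P_nR\to\infty$ in probability.

The profile is minus one half of a squared distance to a closed convex set. It is therefore concave in $t$, and its derivative $n^{1/2}\mathbb P_nZR$ has Lipschitz constant at most $\mathbb P_nZ^2\le C$. At $t=0$ this derivative equals $n^{1/2}\mathbb P_nR+n^{1/2}\mathbb P_n\xi R$. Conditioning on all the $(X_i,e_i)$ shows that the second term is $O_p(1)$. Hence, for every fixed $t_1$, the derivative exceeds 1 for all $t\le t_1+1$, with probability tending to one. By (2.2), $P_0\{n^{1/2}(\hat\theta_n-\theta_0)>t_1\}\to1$. □

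**EXAMPLE 4 (continued).** Take $l_0=l(\cdot,\eta_0,\cdot)$, $P_\theta=P_{\theta,\eta_0}$ and $T_\theta=(X,|Y-\theta^TZ|)$. The gradient of $l-l_0$ is $-Z(\eta'-\eta_0')(Y-\theta^TZ,X)$, which is odd in the residual. Thus
$$B_n=0,\qquad V_n(\theta)\le C\,\mathbb P_n(\hat\eta_\theta'-\eta_0')^2(Y-\theta^TZ,X).$$

By the common Lipschitz bound, convergence in $\mathcal H$ implies pointwise convergence of derivatives. So $l$ and $(\eta'-\eta_0')^2(Y-\theta^TZ,X)$ are continuous on the compact set $\Theta\times\mathcal H$. They are dominated by $C(1+e^2)$, and the uniform law of large numbers applies to both. A density has at most one center of symmetry, so $E_0l$ has its unique maximum at $(\theta_0,\eta_0)$. Consequently $\hat\theta_n\to\theta_0$, and $\hat\eta_\theta\to\eta_0$ uniformly on shrinking balls, in probability. This proves Condition B′.

The bounded derivative $\eta_0''(e,X)$ exists almost surely. Taylor's formula and dominated convergence give the expansion in Condition A′, with $S_n=-n^{1/2}\mathbb P_nZ\eta_0'(e,X)$ and $I=-EZZ^T\eta_0''(e,X)$. By (7.2), applied given $X$, the score is centered and square integrable. Integration by parts gives $\Sigma=I$. Finally, $\Lambda_n(\theta)=M_n^0(\theta_0)-M_n^0(\theta)$. Theorem 2 proves Proposition 4. □

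## 8. Technical proofs

**PROOF OF LEMMA 1.** By the conventions of Section 2, $F_n$ is a maximum of functions with a common Lipschitz constant, and so is Lipschitz. Fix distinct $\theta,\theta'\in N$. Put $h=(\theta'-\theta)/|\theta'-\theta|$ and $\theta(s)=\theta+s(\theta'-\theta)$ for $0\le s\le1$. Write $b_s$, $d_s$ and $\sigma_s^2$ for the functions of Section 2.2 at $(\theta(s),\hat\eta_{\theta(s)})$ in the direction $h$.

Freezing η at $\hat\eta_{\theta(s)}$ gives a differentiable minorant of $F_n$ on the segment, with equality at $\theta(s)$. The two derivatives agree at every interior point where that of $F_n$ exists. This envelope argument [Milgrom and Segal (2002)] yields
$$F_n(\theta')-F_n(\theta)=n|\theta'-\theta|\int_0^1\mathbb P_n(b_s+d_s)\,ds.$$
Put $D_s=n^{1/2}\mathbb P_nd_s$ and $\bar D=\int_0^1D_s\,ds$. On $\mathcal E$,

$$|F_n(\theta')-F_n(\theta)|\le n^{1/2}|\theta'-\theta|(b+|\bar D|).\tag{8.1}$$

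We next use a self-normalizing bound, as in Bercu and Touati (2008). For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Hence every centered, square integrable variable $Q$ satisfies
$$E\exp\{Q-Q^2/2-EQ^2/2\}\le1.$$
Fix $s$, work under $P_{\theta(s)}$, and condition on all the $T_{\theta(s)}(W_i)$. Then $\hat\eta_{\theta(s)}$ is fixed, and the $d_s(W_i)$ are independent and centered. Thus, for all real $a$,
$$E_{\theta(s)}\exp\{aD_s-\tfrac12a^2\mathbb P_n(d_s^2+\sigma_s^2)\}\le1.$$

On $\mathcal E$ we have $\prod_ip_{\theta_0}(W_i)\le e^\kappa\prod_ip_{\theta(s)}(W_i)$ and $\mathbb P_n(d_s^2+\sigma_s^2)\le v^2$. It follows that
$$E_0(e^{aD_s}1_{\mathcal E})\le e^{\kappa+a^2v^2/2}.$$
These expectations are all taken under the same law. Jensen's inequality in $s$ therefore gives the same bound for $\bar D$. Optimizing over $a$, we obtain, for $x>0$,

$$P_0\big\{\mathcal E,\ |\bar D|>v\sqrt{2(\kappa+x)}\big\}\le2e^{-x}.\tag{8.2}$$

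It remains to chain, and we may assume that the integral in (4.1) is finite. For $j\ge0$, put $\rho_j=2^{-j}\rho$. Let $\mathcal N_j\subset N$ be a $\rho_j$-net of log-cardinality $H_j=H(\rho_j,N)$. Apply (8.2) with $x=2H_j+\kappa+j$ to all pairs in $\mathcal N_0\times\mathcal N_0$ when $j=0$, and to all pairs in $\mathcal N_{j-1}\times\mathcal N_j$ when $j\ge1$. The total exceptional probability is at most $2\sum_{j\ge0}e^{-\kappa-j}\le4e^{-\kappa}$.

Join two points at distance at most ρ through their nearest net points. There are at most two links of order $j$, each of length at most $3\rho_j$. By (8.1) and the continuity of $F_n$, the increment is at most
$$6n^{1/2}\sum_{j\ge0}\rho_j\big\{b+v\sqrt{4\kappa+4H_j+2j}\big\}.$$
Since $\kappa\ge1$ and $H(z,N)$ is nonincreasing in $z$, this gives (4.1). □

**PROOF OF THEOREM 1.** Apply Lemma 1 to $N_n$ with $\rho=C\varepsilon_n$, $v=Kv_n$, $\kappa=K\kappa_n$ and a fixed $b>0$. For large $K$, the limiting probability that (4.1) fails is arbitrarily small. By monotonicity, the entropy integral up to $C\varepsilon_n$ is at most a constant times the integral up to $\varepsilon_n$. Since $b$ is arbitrary, Condition B gives
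$$F_n(\theta_n^\pm)-F_n(\hat\theta_n)=o_p(n^{1/2}\varepsilon_n).$$
Combining this with Condition A, we obtain
$$o_p(n^{1/2}\varepsilon_n)\ge M_n(\theta_n^\pm)-M_n(\hat\theta_n)\ge\pm n\varepsilon_n\{\mathbb P_n\varphi-f(\hat\theta_n)+f(\theta_0)\}-o_p(n^{1/2}\varepsilon_n).$$
Dividing by $n^{1/2}\varepsilon_n$ and using both signs proves the expansion. The limit law follows from the central limit theorem. □

**PROOF OF THEOREM 2.** Fix $K\ge1$ and $\epsilon>0$. For each $j\ge0$, apply Lemma 1 to the ball $N_n\cap\{|t|\le2^j\}$, with
$$\rho=2^jn^{-1/2},\qquad v=\epsilon,\qquad b=\epsilon2^j,\qquad\kappa=K4^j.$$
The entropy of this ball is at most $k\log(3\rho/z)$ for $z\le\rho$. Thus (4.1) becomes
$$\sup_{\theta\in N_n,\ |t|\le2^j}|F_n(\theta)-F_n(\theta_0)|\le C\epsilon(\sqrt K+\sqrt k)4^j.$$

By Conditions A′–C′, the events $\mathcal E$ hold simultaneously for all $j$ with limiting probability arbitrarily close to one, for a choice of $K$ that does not depend on ε. The exceptional probabilities sum to at most $4\sum_je^{-K4^j}$. Choosing $K$ large and then ε small shows that $F_n(\theta)-F_n(\theta_0)=o_p(1+|t|^2)$. With Condition A′, this is (4.3).

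Let $\hat t=n^{1/2}(\hat\theta_n-\theta_0)$. Comparison with $t=0$ in (2.2) and (4.3) gives $\hat t=O_p(1)$. Comparison with $t=I^{-1}S_n$ then gives $(\hat t-I^{-1}S_n)^TI(\hat t-I^{-1}S_n)=o_p(1)$. □

**PROOF OF THEOREM 3.** Regularity and dominated convergence give Condition A′ with $\Sigma=I$. Suppose that (i) holds. By continuity in $a$ and domination, (5.1) holds simultaneously for all $a,a'$ outside one null set. We may thus take $b_{\theta,\eta}\equiv0$, and Theorem 2 gives (ii). It remains to prove the last assertion of the theorem.

*Step 1: a biased selection rule.* In this step all functions are evaluated at $\theta_0$, and $E_a$ denotes expectation under $q_a$. For a finite set $F\subset\mathcal A$ and $c\in\mathbb R^F$, let $\hat a(c,y)$ maximize $\ell_j(y)-c_j$ over $j\in F$. By Fubini's theorem, the maximizer is almost surely unique for Lebesgue-almost every $c$. Define
$$\mu_a(c)=E_a\dot\ell_{\hat a(c,Y)}(Y),\qquad a\in F.$$
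We claim that if $\mu_a(c)=0$ for every $F$, every $a\in F$ and almost every $c$, then (5.1) holds at $\theta_0$.

For $w\in(0,\infty)^F$, put $q_w=\sum_{j\in F}w_jq_j$. Take $c_j=-\log w_j-G_j$, where the $G_j$ are independent standard Gumbel variables. Given $y$, the index $j$ is then selected with probability $w_jq_j(y)/q_w(y)$ [McFadden (1974)]. Averaging $\mu_a(c)=0$ gives
$$\int q_a\frac{\dot q_w}{q_w}=0.$$
Differentiate in $w_{a'}$. This is justified because the derivative is locally dominated by $Cq_aK^{1/2}$. We obtain
$$\int\frac{q_a\dot q_{a'}}{q_w}=\int\frac{q_aq_{a'}\dot q_w}{q_w^2}.$$

The right side is symmetric in $a$ and $a'$. Put $s_j=q_j/\sum_{i\in F}q_i$ and $s=(s_j)_{j\in F}$. Subtracting the identity with $a$ and $a'$ interchanged gives
$$E_a\frac{s_{a'}(\dot\ell_a-\dot\ell_{a'})}{w^Ts}=0.$$
Set $w_j=1-z_j$, and expand $(1-z^Ts)^{-1}$ as a power series near $z=0$. Every coefficient of the expectation vanishes. So $s_{a'}(\dot\ell_a-\dot\ell_{a'})$ is orthogonal to every polynomial in $s$. Polynomials are dense among the continuous functions on the simplex, and $s_{a'}>0$. Hence $E_a(\dot\ell_a-\dot\ell_{a'}\mid s)=0$. As $F$ increases, the σ-fields generated by $s$ form a directed family that generates $\sigma(T_{\theta_0})$. The claim follows by a monotone class argument.

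If (5.1) fails, we may therefore fix $F$, $a_0\in F$ and $c$ such that the maximizer is almost surely unique and $\mu=\mu_{a_0}(c)\ne0$. Subtracting a constant, we may assume that $\min_jc_j=0$.

*Step 2: the sieve.* We use incidental parameters, in the manner of Neyman and Scott (1948). Let $\eta_0\equiv a_0$, and divide $[0,n^{-1/2})$ into $n^2$ equal cells. Let $\mathcal H_n$ consist of the $F$-valued functions that are constant on each cell and equal to $a_0$ elsewhere. Put
$$J_n(\eta)=n^{-1}\sum_{\text{cells }\Delta}c_{\eta(\Delta)}.$$
With probability at least $1-n^{-1}$, no cell contains two observations. In that case,

$$M_n(\theta)=M_n^0(\theta)+\sum_{i:X_i<n^{-1/2}}Q(\theta,Y_i),\qquad Q=\max_{j\in F}(\ell_j-c_j)-\ell_{a_0}.\tag{8.3}$$

The function $Q$ is Lipschitz in θ with constant $2K^{1/2}$. The oscillation over Θ of the last sum in (8.3) is therefore $O_p(n^{1/2})$. Identifiability and the uniform law of large numbers for $n^{-1}\{M_n^0(\theta)-M_n^0(\theta_0)\}$ show that $\hat\theta_n$ is consistent. Moreover,
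$$\sup_\theta V_n(\theta)\le C\,\mathbb P_n\big[K(Y)1\{X<n^{-1/2}\}\big]=o_p(1).$$
Thus Condition B′ holds.

Finally, $Q$ is almost surely differentiable at $\theta_0$, and its gradient $\dot Q$ has mean μ. By Chebyshev's inequality, $n^{-1/2}\sum_{X_i<n^{-1/2}}\dot Q(Y_i)\to\mu$ in probability. By dominated convergence,
$$E_0\sup_{0<|u|\le r_n}\frac{|Q(\theta_0+u,Y)-Q(\theta_0,Y)-u^T\dot Q(Y)|}{|u|}\to0.$$
The increment of the last sum in (8.3) is consequently $t^T\mu+o_p(|t|)$, uniformly on $N_n$. So (4.3) holds with $S_n+\mu$ in place of $S_n$. The last paragraph of the proof of Theorem 2 gives $n^{1/2}(\hat\theta_n-\theta_0)=I^{-1}(S_n+\mu)+o_p(1)$. □

**PROOF OF LEMMA 2.** We use an exchange argument familiar from transportation with concave cost [McCann (1999)]. For arcs $x\to y$ and $x'\to y'$, (7.7) and the Hölder constraint imply

$$|x-y|^\alpha+|x'-y'|^\alpha\le|x-y'|^\alpha+|x'-y|^\alpha.\tag{8.4}$$

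Consider the arcs that start in Δ, are longer than Δ and point to the right. All of them end to the right of Δ. If there are any, let $x_1\to y_1$ and $x_2\to y_2$ be ones with the leftmost and the rightmost starting points. We claim that no arc $x'\to y'$ has $y'\in[x_1,x_2]$ and $x'\notin[x_1,x_2]$. There are three cases.

- If $x'<x_1$, put $A=x_1-x'>0$, $B=y'-x_1\ge0$ and $D=y_1-y'>0$. Applied with $x_1\to y_1$, (8.4) reads $(B+D)^\alpha+(A+B)^\alpha\le B^\alpha+(A+B+D)^\alpha$. This contradicts strict concavity.
- If $x_2<x'\le y_2$, then $|x_2-y'|<|x'-y'|$ and $|x'-y_2|<|x_2-y_2|$. This contradicts (8.4) applied with $x_2\to y_2$.
- If $x'>y_2$, then $|x'-y_2|<|x'-y'|$ and $|x_2-y'|\le|\Delta|<|x_2-y_2|$. This gives the same contradiction.

By (7.7), $\sum_{X_i\in[x_1,x_2]}R_i$ is the weight leaving $[x_1,x_2]$ minus the weight entering it. No weight enters, so this sum bounds the total weight of the arcs under consideration. Reflection gives the same bound for arcs pointing to the left. Changing the signs of the responses and the fit reverses every arc, which proves the statement about endpoints. □
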